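# The Price of Coding Invariance in Difference-in-Differences with Several Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one outcome, the nonlinear difference-in-differences counterfactual does not depend on the scale of measurement. I ask whether a model with $K\ge2$ outcomes can be independent of the linear coordinates in which the outcomes are recorded. This is impossible if outcomes reveal the unobserved type, whatever else is assumed about production functions. With additional unobservables and piecewise Lipschitz production functions, the joint distribution of potential outcomes can be invariant if and only if there are at least $K^2-1$ unobservables. The minimum is attained when a unit's type is a random lattice, and a structure of this kind is necessary in locally Lipschitz models. Finally, for any number of unobservables, I find the sharp upper bound that invariance places on the correlation between a unit's outcomes in two centered normal clusters.

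**Keywords:** Difference-in-differences; Multidimensional heterogeneity; Affine invariance; Optimal transportation

## 1 Introduction

I study whether a counterfactual for several outcomes can be independent of how those outcomes are coded. Consider two schools that test students in mathematics and reading. One researcher works with the two scores, and another works with their sum and difference. They have the same information, so one would like them to reach the same conclusion about a reform in one of the schools.

With a single score they can: matching quantiles commutes with monotone changes of scale. This is a main attraction of Athey and Imbens [2006], and Roth and Sant'Anna [2023] study the same requirement for parallel trends. Arkhangelsky [2017] allows each cluster its own production function and offers three ways to handle several outcomes. These use a Knothe–Rosenblatt map, optimal transport from a known latent distribution, or optimal transport between the clusters (see also Torous et al. [2024]). He observes that the first depends on the order of the outcomes and the third on their units. He also considers outcomes that are hidden from the researcher. This suggests a question: can some other assumption on production functions remove the dependence on coding, and if hidden dimensions are needed, how many?

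I show that no model with invertible production functions removes it (Proposition 3.1). The smallest number of unobservables in an invariant model is exactly $K^2-1$ (Propositions 3.2 and 3.3). Locally Lipschitz models that attain this number are built from lattices (Proposition 3.4). Even infinitely many unobservables leave a cost. Invariance limits how much of a trend in the control cluster can pass to the treated one, and I compute the limit exactly (Proposition 4.1).

The closest work concerns particular constructions. De Lara and Ganassali [2025] compare the three matchings above. Dance and Bloem-Reddy [2024] require counterfactual maps to compose consistently. Braun et al. [2026] note that transport from a fixed reference, as in Chernozhukov et al. [2017], composes consistently but depends on the reference. In statistics, multivariate quantiles are made affine equivariant by standardization, up to a relabeling of ranks that may depend on the distribution (Serfling [2010]). That is not enough here, because a type must be relabeled in the same way in every cluster. Invariant coordinates (Tyler et al. [2009]) can avoid relabeling for asymmetric distributions, but are undetermined for normal ones. I know of no earlier result that covers all models.

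The tools are borrowed from the theory of Lie groups. The first is Borel's density theorem, in the form of Furstenberg [1976]. I also use its known consequence that nontrivial ergodic probability-preserving actions of simple groups have discrete stabilizers (see Stuck and Zimmer [1994]). The second is the classification of unitary representations by Vogan [1986], combined with the majorization idea of Herz [1970].

### Notation

Throughout, $K\ge2$ and $d=K^2-1$. The groups $GL_K$, $SL_K$ and $O(K)$ are real. I write $G=\{g:|\det g|=1\}$ and $\bar g=g/|\det g|^{1/K}$. The space $\mathfrak{sl}_K$ of traceless matrices has dimension $d$. Null sets in groups refer to Haar measure. A *lattice* in $SL_K$ is a discrete subgroup $\Lambda$ such that $SL_K/\Lambda$ carries an invariant probability.

I write $A\mu$ for the image of a measure $\mu$ under $A$, and $\mathcal H^d$ for Hausdorff measure. The Brenier map between two densities is the almost everywhere unique gradient of a convex function that carries one to the other (Brenier [1991]).

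A map is *piecewise Lipschitz* if, outside a null set, its domain splits into countably many Borel sets on each of which it is Lipschitz in local coordinates. Maps that are approximately differentiable almost everywhere have this property (Federer [1969], 3.1.8). They include monotone functions and Brenier maps.

## 2 Model

### 2.1 Setup

Units are randomly assigned to clusters, so in the pretreatment period their types have the same distribution $\rho$ in every cluster. Let $\mathcal P$ be the set of distributions on $\mathbb R^K$ with a density and finite second moments. An identifying assumption determines a cluster's production function from its pretreatment distribution.

**Definition 1.** A *model* consists of a standard Borel probability space $(V,\rho)$ and maps $h_\mu:V\to\mathbb R^K$ with $h_\mu\rho=\mu$, for $\mu\in\mathcal P$. For each $\mu$, the map $(g,v)\mapsto h_{g\mu}(v)$ is Borel on $GL_K\times V$.

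Thus $h_\mu(v)$ is the potential outcome of type $v$ in a cluster with distribution $\mu$. The first two approaches of Arkhangelsky [2017] have this form. So does any measurable rule for matching clusters that satisfies $\gamma_{\mu'\to\mu''}\circ\gamma_{\mu\to\mu'}=\gamma_{\mu\to\mu''}$: fix $\rho\in\mathcal P$ and put $h_\mu=\gamma_{\rho\to\mu}$. Direct optimal transport between clusters violates this identity, so in general it cannot describe all pairs among three clusters at once.

**Assumption 2.1.1.** (INVARIANCE) *For every invertible affine map $A$, every $N$, and all $\mu_1,\dots,\mu_N\in\mathcal P$,*
$$(h_{A\mu_1},\dots,h_{A\mu_N})\sim(Ah_{\mu_1},\dots,Ah_{\mu_N}).\tag{2.1}$$

The two researchers may label types differently. They need only agree on the joint distribution of potential outcomes. I call the case $N=2$ *pairwise invariance*.

The counterfactual is obtained by applying the conditional distribution of the treated cluster's outcome, given the control's, to the control's second-period distribution. This is valid under overlap if the distribution of types given the control outcome is stable over time, as in Corollary 3.6.2(b) of Arkhangelsky [2017]. Pairwise invariance says exactly that this counterfactual does not depend on coding. Stability is automatic under the following weak form of his multivariance assumption.

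**Assumption 2.1.2.** (MULTIVARIANCE) *Each $h_\mu$ is injective outside a null set.*

Counting unobservables requires some regularity, since all atomless standard probability spaces are isomorphic.

**Definition 2.** A model has *$n$ unobservables* if $V$ is an $n$-dimensional manifold and each map $(g,v)\mapsto h_{g\mu}(v)$ is piecewise Lipschitz, with null sets measured by Haar $\otimes\,\rho$.

The distribution $\rho$ is unrestricted, and production functions may jump.

### 2.2 Reduction to a random field

Fix an $O(K)$-invariant $\mu_0\in\mathcal P$. A *field* is a jointly Borel family $Z_g:V\to\mathbb R^K$, $g\in GL_K$, such that
$$Z_g\sim\mu_0,\qquad Z_{gk}=k^{-1}Z_g\quad\text{for }k\in O(K).\tag{2.2}$$
It is *stationary* if the finite-dimensional distributions of $(Z_{ag})_g$ do not depend on $a\in GL_K$.

**Lemma 2.1.** (MODELS AND FIELDS)

*(a) In any model, $Z_g=g^{-1}h_{g\mu_0}$ is a field. Under invariance it is stationary. Under pairwise invariance the law of $(Z_{ag},Z_{ag'})$ does not depend on $a$.*

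*(b) Let $\mu_0$ be standard normal or uniform on the unit ball. Then every stationary field comes from an invariant model. If the field is piecewise Lipschitz and $\dim V=n$, this model has $n$ unobservables.*

*Proof.* Part (a) follows from $gk\mu_0=g\mu_0$ and (2.1).

For (b), let $Y\sim\mu$ have mean $b$. Choose $g$ so that the law $\tilde\mu$ of $g^{-1}(Y-b)$ has the covariance of $\mu_0$. Let $T$ be the Brenier map from $\mu_0$ to $\tilde\mu$. Its potential is unique up to a constant on the interior of the support of $\mu_0$. Put $T(x)=x$ outside that interior and where the gradient does not exist. Define
$$h_\mu=b+g\,T(Z_g).\tag{2.3}$$

Any other choice of $g$ is $gk$ with $k$ orthogonal. This replaces $T$ by $k^{-1}Tk$, so by (2.2) it leaves $h_\mu$ unchanged. If $A$ has linear part $a$, we may use $ag$ and the same $T$ for $A\mu$. Hence $h_{A\mu}=A\big(b+gT(Z_{ag})\big)$.

Stationarity now gives (2.1). The same formula gives measurability. It also gives the piecewise Lipschitz property, because $Z_{ag}$ almost surely avoids the exceptional null set of $T$. Finally, $h_{g\mu_0}=gZ_g$. □

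For almost every $v$, the *path* $z_v:g\mapsto Z_g(v)$ belongs to $\mathcal Z=L^1_{\rm loc}(GL_K;\mathbb R^K)$. The group acts continuously on $\mathcal Z$ by $(\tau_az)(g)=z(a^{-1}g)$. The law $m$ of the path is determined by the finite-dimensional distributions. For a stationary field it is therefore invariant under every $\tau_a$.

The next lemma is a case of Furstenberg [1976]. I include its short proof.

**Lemma 2.2.** (BOREL DENSITY) *A random subspace of $\mathfrak{sl}_K$ whose law is invariant under conjugation by $SL_K$ is almost surely $0$ or $\mathfrak{sl}_K$.*

*Proof.* Let $u=I+E_{ij}$ with $i\ne j$. For any subspace $W$, the Plücker coordinates of $u^nWu^{-n}$ are polynomials in $n$. These subspaces therefore converge, and the limit is fixed by $u$. By Poincaré recurrence, almost every $W$ equals its limit.

Taking the logarithm of conjugation by $u$ gives $[E_{ij},W]\subset W$. The $E_{ij}$ generate $\mathfrak{sl}_K$, so $W$ is an ideal of this simple Lie algebra. □

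**Lemma 2.3.** (DISCRETE STABILIZERS) *For a stationary field, the group $G_z=\{a\in G:\tau_az=z\}$ is discrete for $m$-almost every $z$.*

*Proof.* The group $G_z$ is closed, and its Lie algebra satisfies the hypothesis of Lemma 2.2. If that algebra is $\mathfrak{sl}_K$, then $z(g)$ is almost everywhere a function of $\det g$. By (2.2), $z=k^{-1}z$ for every rotation $k$, so $z=0$. This has probability zero because $\mu_0$ has a density. □

## 3 The number of unobservables

### 3.1 Invertible production functions

**Proposition 3.1.** (IMPOSSIBILITY) *No model satisfies both multivariance and pairwise invariance.*

*Proof.* Suppose one does. Since $Z_I$ is injective outside a null set, there is a Borel function $\gamma$ with $Z_g=\gamma(g,Z_I)$ almost surely. Pairwise invariance gives
$$Z_{ag}=\gamma(g,Z_a)\quad\text{almost surely, for all }a,g.$$
Since $Z_a\sim Z_I$, the field is stationary.

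Put $\zeta(x)=\gamma(\cdot,x)$, so that $\zeta\mu_0=m$. Take $a=k^{-1}$ orthogonal in the last display. It shows that, for each $k$, we have $\zeta(kx)=\tau_k\zeta(x)$ for almost every $x$. By Fubini's theorem, almost every $x$ satisfies this identity for almost every $k\in O(K)$.

Fix such an $x$. Since $K\ge2$, some orthogonal reflection $r$ fixes $x$. Choose $k$ so that the identity holds at both $k$ and $kr$. Then
$$\tau_k\tau_r\zeta(x)=\zeta(krx)=\zeta(kx)=\tau_k\zeta(x).$$
Thus almost every path is fixed by an orthogonal reflection.

Now use invariance of $m$ and Fubini's theorem again. For almost every $z$, and then almost every $g$, the path $\tau_{g^{-1}}z$ is fixed by an orthogonal reflection. So $G_z$ contains some $a\ne\pm I$ with
$$a\,gg^\top a^\top=gg^\top .$$
For fixed $a\ne\pm I$, this confines $gg^\top$ to a proper subspace of the symmetric matrices, and hence confines $g$ to a null set. But $G_z$ is countable by Lemma 2.3, a contradiction. □

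**Remark 3.1.1.** The proof uses only the clusters $g\mu_0$, which may be normal or uniform on ellipsoids. It also works with $GL_2$ acting on the first two coordinates. In that case the last step of Lemma 2.3 forces those two coordinates to vanish, which again has probability zero. So invariance already fails for recodings of just two outcomes.

### 3.2 Lower bound

A model comes with no smooth group action on $V$, so I count dimensions in the space of potential outcomes.

**Lemma 3.1.** *Let the field be stationary and piecewise Lipschitz. There is a dense sequence $(g_i)$ in $GL_K$ with the following properties.*

*(a) Each $Z_{g_i}$ is piecewise Lipschitz on $(V,\rho)$.*

*(b) For almost every $v$ and every Borel set $E\subset SL_K$ of positive measure, there is an $N$ such that $\mathcal H^d(F_{N,v}(E))>0$, where*
$$F_{N,v}(a)=\big(Z_{ag_1}(v),\dots,Z_{ag_N}(v)\big).$$

*Proof.* Let $P_j\subset GL_K\times V$ be disjoint pieces on which the field is Lipschitz. Let $Z^j$ be Lipschitz extensions of these restrictions, in local coordinates. By the theorems of Rademacher and Fubini, we may discard a null set so that $Z^j(\cdot,v)$ is differentiable at $g$ whenever $(g,v)\in P_j$. At such points define a linear map $J_g(v):\mathfrak{sl}_K\to\mathbb R^K$ by
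$$J_g(v)X=\frac{d}{dt}\Big|_{t=0}Z^j(e^{tX}g,v).$$

Translations act continuously on indicator functions in $L^1_{\rm loc}$. So for almost every $v$, the quotients $(Z_{e^{tX}g}(v)-Z_g(v))/t$ converge to $J_g(v)X$ locally in measure in $g$. It follows that
$$W(v)=\{X: J_g(v)X=0\text{ for almost every }g\}$$
is a measurable function of the path. Translating the path by $a$ conjugates $W$ by $a$. By Lemma 2.2, $W$ is $0$ or $\mathfrak{sl}_K$.

Apply the same convergence to $ge^{t\Omega}$ with $\Omega$ skew-symmetric. By (2.2),
$$J_g(v)(g\Omega g^{-1})=-\Omega Z_g(v)$$
almost everywhere. Since $Z_g\ne0$ almost surely, the map $J_g(v)$ is nonzero. Therefore $W=0$ almost surely.

Draw the $g_i$ independently from a positive density on $GL_K$. Fix $a$, and fix $v$ with $W(v)=0$. Any given nonzero subspace fails to lie in $\ker J_{ag_i}(v)$ with positive probability. The successive intersections of these kernels thus decrease almost surely to zero:
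$$\bigcap_i\ker J_{ag_i}(v)=0.\tag{3.1}$$
By Fubini's theorem, we can fix a dense sequence that satisfies (a) and satisfies (3.1) for almost every $(a,v)$.

Given $E$, pass to a subset of positive measure on which the first $N$ kernels have zero intersection and each $(ag_i,v)$, $i\le N$, stays in one piece. There $F_{N,v}$ agrees with a locally Lipschitz map whose differential is injective. The area formula (Federer [1969], 3.2.3) gives (b). □

**Proposition 3.2.** (LOWER BOUND) *An invariant model with $n$ unobservables has $n\ge K^2-1$.*

*Proof.* By Lemma 3.1(a), the law of $(Z_{g_1},\dots,Z_{g_N})$ is carried by a $\sigma$-compact set $R_N$ of Hausdorff dimension at most $n$. By stationarity and Fubini's theorem, for almost every $v$ the set
$$E=\{a:F_{N,v}(a)\in R_N\text{ for all }N\}$$
has full measure. Lemma 3.1(b) gives $\mathcal H^d(R_N)>0$ for some $N$. Hence $n\ge d$. □

### 3.3 A model that attains the bound

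**Proposition 3.3.** (LATTICE MODEL) *There is an invariant model with $K^2-1$ unobservables.*

*Proof.* Let $\Lambda$ consist of the matrices in $SL_K(\mathbb Z)$ congruent to $I$ modulo 3. It has finite index in $SL_K(\mathbb Z)$, which is a lattice (Siegel [1945]). Thus $V=G/\Lambda$ is a $d$-dimensional manifold with a $G$-invariant probability $\rho$.

For $B\in G$, let $q\in\mathbb Z^K\setminus\{0\}$ minimize $|Bq|$. Outside a null set of ties, $q$ is unique up to sign. By minimality, some entry of $q$ is not divisible by 3. Choose the sign so that the first such entry is congruent to 1, and put $s(B)=Bq$.

Replacing $B$ by $B\lambda$, with $\lambda\in\Lambda$, replaces $q$ by $\lambda^{-1}q\equiv q\pmod 3$. So $s$ is well defined on $V$. It is piecewise smooth, and $s(kB)=ks(B)$ for orthogonal $k$.

Each function $B\mapsto|Bq|$ is a submersion, so the distribution function $F$ of $|s|$ is absolutely continuous. Put
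$$\Phi=F(|s|)^{1/K}\frac{s}{|s|},\qquad Z_g(B)=\Phi(\bar g^{-1}B),\tag{3.2}$$
with $\Phi=0$ at ties. The law of $\Phi$ is spherical and $|\Phi|^K$ is uniform on $[0,1]$. Hence $\Phi$ is uniform on the unit ball.

So $Z$ is a piecewise Lipschitz field. It is stationary because $Z_{ag}(B)=Z_g(\bar a^{-1}B)$. Lemma 2.1(b) completes the proof. □

In this model a student's type is a grid of points in the space of scores, with a marking that fixes signs. Each school selects the grid vector that is shortest in its own Mahalanobis distance and converts it into an outcome. Recoding the scores deforms the grid, but leaves the distribution of grids unchanged.

### 3.4 Structure of minimal models

The model above has jumps. Appendix A constructs one of the same dimension whose field is locally Lipschitz. Every such model comes from lattices.

**Proposition 3.4.** (RIGIDITY) *Suppose an invariant model has $K^2-1$ unobservables and its field is locally Lipschitz on $GL_K\times V$. Then there are countably many lattices $\Lambda_j\subset SL_K$ and continuous maps $\Phi_j:SL_K/\Lambda_j\to\mathbb R^K$ such that*
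$$(h_{g\mu_0})_{g\in SL_K}\sim\big(g\,\Phi_J(g^{-1}B)\big)_{g\in SL_K}.$$
*Here $J$ is a random index and, given $J$, the point $B$ has the invariant distribution on $SL_K/\Lambda_J$.*

*Proof.* Take $(g_i)$ from Lemma 3.1. Cover $V$ by countably many compact coordinate balls $C$, and let $R_C=\{z_v:v\in C\}$. Give $R_C$ the metric
$$\sup_i w_i|z(g_i)-z'(g_i)|,$$
with weights $w_i>0$ so small that $v\mapsto z_v$ is Lipschitz on $C$. Then $\mathcal H^d(R_C)<\infty$. By compactness, this metric induces the same topology on $R_C$ as $\mathcal Z$ does. In particular, each $SL_K$-orbit meets $R_C$ in a Borel set.

The sets $R_C$ together carry the invariant measure $m$. So for almost every $v$ there is a $C$ such that $E=\{a\in SL_K:\tau_{a^{-1}}z_v\in R_C\}$ has positive measure. Evaluation at $g_1,\dots,g_N$ is Lipschitz on $R_C$ and sends $\tau_{a^{-1}}z_v$ to $F_{N,v}(a)$. By Lemma 3.1(b), the orbit of $z_v$ meets $R_C$ in a set of positive $\mathcal H^d$-measure. Only countably many orbits can do this.

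Thus $m$ is carried by countably many orbits. Choose a path $z_j$ in each orbit of positive mass. Its stabilizer $\Lambda_j$ in $SL_K$ is discrete by Lemma 2.3. The orbit carries a finite invariant measure, so $\Lambda_j$ is a lattice. Put $\Phi_j(B\Lambda_j)=z_j(B^{-1})$. Then $(\tau_Bz_j)(g)=\Phi_j(g^{-1}B)$, as required. □

**Remark 3.4.1.** For $K\ge3$, every lattice in $SL_K$ is arithmetic (Margulis [1991]). The appearance of integers in Proposition 3.3 is therefore not an accident of the construction.

## 4 Transmission of trends

I now drop all restrictions on dimension and smoothness, and require only pairwise invariance. Let the control and treated clusters have pretreatment distributions
$$\mu_0=\mathcal N(0,I)\quad\text{and}\quad\Delta\mu_0,\qquad\Delta=\operatorname{diag}(e^{t_1},\dots,e^{t_K}).$$
Any two normal distributions with equal means take this form after recoding. Let $r_j$ be the correlation between a unit's $j$-th outcomes in the two clusters.

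Suppose the control's second-period distribution is $\mathcal N(\varepsilon e_j,I)$. Its likelihood ratio is $e^{\varepsilon y_j-\varepsilon^2/2}$. The counterfactual mean of outcome $j$ therefore moves by $\varepsilon r_j+O(\varepsilon^2)$ standard deviations. Matching quantiles outcome by outcome gives $r_j=1$, which is the solution that Arkhangelsky [2017, Lemma 3.2] obtains for clusters with the same copula.

Define
$$c_j(t)=\frac{\int_{\mathbb R}\operatorname{sech}(x+t_j)\prod_{i=1}^K\operatorname{sech}^{1/2}(x+t_i)\,dx}{\int_{\mathbb R}\operatorname{sech}^{1+K/2}(x)\,dx}.\tag{4.1}$$

**Lemma 4.1.** *For $\theta$ uniform on the unit sphere,*
$$c_j(t)=K(\det\Delta)^{1/2}\,\mathbb E\big[e^{t_j}\theta_j^2\,|\Delta\theta|^{-1-K/2}\big].\tag{4.2}$$

*Proof.* Replacing $\theta$ by a standard normal vector $\xi$ multiplies the right side by a constant. Also, $r^{-1-K/2}$ is proportional to $\int_0^\infty s^{(K+2)/4}e^{-sr^2}\,ds/s$, and
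$$\mathbb E\big[\xi_j^2e^{-s|\Delta\xi|^2}\big]=(1+2se^{2t_j})^{-1}\prod_i(1+2se^{2t_i})^{-1/2}.$$
Substituting $2s=e^{2x}$ gives the numerator of (4.1), up to a constant. Both sides of (4.2) equal one at $t=0$. □

I use the following result (Vogan [1986]; see also Tadić [2009]).

**Fact 4.1.** *Every irreducible unitary representation of $GL_K$ is unitarily induced from a block-triangular subgroup, using a tensor product of representations of the diagonal blocks. The blocks may be taken in any order. Each factor is one of the following:*

1. *a unitary character;*
2. *a Speh representation of $GL_{2l}$, twisted by a unitary character, whose lowest $O(2l)$-type has highest weight $(q,\dots,q)$ with $q\ge2$;*
3. *a complementary series, induced from $\sigma|\det|^s\otimes\sigma|\det|^{-s}$, where $0<s<1/2$ and $\sigma$ is of type 1 or 2.*

**Lemma 4.2.** *Let $\pi$ be a continuous unitary representation of $GL_K$ on a separable space. Let $u\mapsto w_u$ be a linear map from $\mathbb C^K$ with $\pi(k)w_u=w_{ku}$ for $k\in O(K)$. Then*
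$$|\langle\pi(\Delta)w_{e_j},w_{e_j}\rangle|\le c_j(t)\|w_{e_j}\|^2.$$

*Proof.* By direct integral decomposition, we may assume that $\pi$ is irreducible and $w\ne0$.

Apply Fact 4.1 and Frobenius reciprocity. Since $\pi$ contains the standard representation of $O(K)$, some factor contains the standard representation of its own orthogonal group. A Speh representation contains neither the standard nor the trivial representation. A complementary series would require $\sigma$ to contain both, which neither type 1 nor type 2 does. The factor is therefore a character of $GL_1$ taking the value $-1$ at $-1$. Put this block first.

By induction in stages, $\pi$ acts by left translation on Hilbert-space-valued functions $f$ on $GL_K$, with $\|f\|^2=\int_{O(K)}|f(k)|^2dk$. For $p$ preserving the line through $e_1$, these functions satisfy
$$|f(gp)|=|\det p|^{1/2}|p_{11}|^{-K/2}|f(g)|.$$
They also satisfy $f(gr)=-f(g)$ for $r=\operatorname{diag}(-1,1,\dots,1)$.

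Equivariance gives $w_u(k)=L(k^{-1}u)$ for a linear map $L$. The sign condition gives $Lr=-L$, so $L$ vanishes on $e_2,\dots,e_K$. Hence $w_{e_j}(k)=(ke_1)_j\,Le_1$ and $\|w_{e_j}\|^2=|Le_1|^2/K$. Writing $g=kp$, we get
$$|w_{e_j}(g)|=|\det g|^{1/2}\,|(ge_1)_j|\,|ge_1|^{-1-K/2}\,|Le_1|.$$
The required inner product is at most $\int_{O(K)}|w_{e_j}(\Delta k)|\,|w_{e_j}(k)|\,dk$ in absolute value. By (4.2), this integral equals $c_j(t)\|w_{e_j}\|^2$. □

**Proposition 4.1.** (SHARP CORRELATION BOUND) *Every pairwise invariant model satisfies $|r_j|\le c_j(t)$. A single invariant model attains $r_j=c_j(t)$ for all $j$ and $t$. Moreover, $c_j(t)<1$ unless $t_1=\dots=t_K$.*

*Proof.* Consider the closed span of the coordinates of all $Z_g$ in complex $L^2(\rho)$. On it define
$$\pi(a)(u^\top Z_g)=u^\top Z_{ag}.$$
By Lemma 2.1(a), this preserves inner products and defines a unitary representation. It is weakly measurable on a separable space, hence continuous. By (2.2), Lemma 4.2 applies to $w_u=u^\top Z_I$. This proves the bound.

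To attain it, I use the standard Gaussian construction. Take the real Hilbert space of odd functions on $\mathbb R^K\setminus\{0\}$ that are positively homogeneous of degree $-K/2$, with squared norm $\mathbb Ef(\theta)^2$. The formula
$$(gf)(x)=|\det g|^{-1/2}f(g^{-1}x)$$
defines an orthogonal representation. Indeed, $\theta\mapsto g^{-1}\theta/|g^{-1}\theta|$ has Jacobian $|\det g|^{-1}|g^{-1}\theta|^{-K}$.

The functions $f_j(x)=\sqrt K\,x_j|x|^{-1-K/2}$ are orthonormal. Let $\mathbb W$ be the centered Gaussian process on this space whose covariance is the inner product, and put
$$Z_g=\big(\mathbb W(gf_j)\big)_{j\le K}.$$
Choose a measurable version for positive definite $g$ and extend it by (2.2). This is a stationary field, so Lemma 2.1(b) gives an invariant model. In it, $r_j=\langle f_j,\Delta^{-1}f_j\rangle=c_j(t)$ by (4.2).

This inner product equals one only if $\Delta^{-1}f_j=f_j$. That requires $|\Delta x|$ to be proportional to $|x|$. □

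**Example 4.1.** (TWO OUTCOMES) Let the ratios of standard deviations between the clusters be $\sigma_1$ and $\sigma_2$. Since $\mathbb E[\theta_j^2/|\Delta\theta|^2]=1/(\sigma_j(\sigma_1+\sigma_2))$, we have
$$c_1=c_2=\frac{2\sqrt{\sigma_1\sigma_2}}{\sigma_1+\sigma_2}.$$
Suppose mathematics scores are four times as dispersed in the treated school, while reading scores have the same distribution in both schools. Then at most 80 percent of a small trend in *reading* can be transmitted, although the two scores are independent within each school.

**Example 4.2.** (MANY OUTCOMES) Let half of the $t_i$ equal $t$ and the other half equal $-t$. Use $\cosh(x+t)\cosh(x-t)\ge\cosh^2t$ in the numerator of (4.1), and $\cosh x\le e^{x^2/2}$ in the denominator. This gives
$$c_j\le\sqrt{K+2}\,(\cosh t)^{-K/2}.$$
For fixed $t\ne0$, transmission vanishes exponentially in the number of outcomes.

## 5 Extensions

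### 5.1 Recodings that preserve orientation

For two outcomes, the use of reflections in Proposition 3.1 is essential.

**Proposition 5.1.** *For $K=2$, some model satisfies multivariance and satisfies (2.1) for all affine maps with positive determinant.*

*Proof.* Use $V=SL_2/\Lambda$ and $s$ from Proposition 3.3. The space of $SO(2)$-orbits is an atomless standard probability space. Let $U$ be a measure isomorphism from it to $[0,1]$, and put $\Phi=\sqrt U\,s/|s|$.

This map commutes with rotations and is uniform on the disc. It is injective outside a null set: its length determines the orbit, and its direction determines the point on that orbit. Put $Z_g(B)=\Phi(\bar g^{-1}B)$ and apply (2.3), always choosing $\det g>0$. The proof of Lemma 2.1(b) gives the stated invariance. Multivariance follows because Brenier maps between densities are injective outside null sets. □

### 5.2 Nonlinear recodings

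**Proposition 5.2.** *No model with finitely many unobservables satisfies (2.1) for all compactly supported diffeomorphisms.*

*Proof.* Take $N$ clusters that are uniform on disjoint balls. A volume-preserving diffeomorphism supported in one ball preserves all $N$ distributions. Condition on any event of positive probability determined by the other $N-1$ outcomes. The conditional density of the remaining outcome is then invariant under all such diffeomorphisms.

Since $K\ge2$, these diffeomorphisms realize every sufficiently small translation near each interior point. The conditional density is therefore constant. So the $N$ outcomes are independent and have a joint density on $\mathbb R^{KN}$. The same holds after any common linear recoding $g$, by conjugating the diffeomorphisms. For almost every $g$, the $N$ production functions are piecewise Lipschitz. Hence $n\ge KN$ for every $N$. □

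## 6 Conclusion

When outcomes reveal types, no choice of identifying assumption makes the counterfactual independent of linear coding. A coding-invariant distribution of potential outcomes requires $K^2-1$ unobservables, and this many suffice. With any number of unobservables, invariance weakens the link between a unit's outcomes in centered normal clusters whose covariances are not proportional. I read these results as a reason to treat the coding of outcomes as part of the identifying assumption.

One question remains open. Propositions 3.1 and 4.1 need only pairwise invariance, whereas Proposition 3.2 uses joint distributions for many clusters. I do not know whether a pairwise invariant model with noninvertible production functions can have fewer than $K^2-1$ unobservables.

## A A locally Lipschitz minimal model

The group $SL_K$ has a torsion-free lattice $\Lambda$ with compact quotient (Borel [1963]). The group $O(K)$ acts freely on $V=G/\Lambda$. The quotient $M$ is a compact manifold of dimension $K(K+1)/2-1\ge K$. Maps $s:V\to\mathbb R^K$ with $s(kB)=ks(B)$ are the sections of a rank-$K$ Euclidean vector bundle over $M$.

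Choose a smooth section $s$ that is transverse to the zero section and has at least one zero. Choose a function $u$ on $M$ that equals $|s|$ near the zero set and is a positive Morse function elsewhere. Near each of its finitely many critical points $p$, replace $u$ by
$$\max\{u,\ u(p)+\varepsilon-\operatorname{dist}(\cdot,p)\}.$$
For small $\varepsilon$, this changes $u$ only within distance $2\varepsilon$ of $p$. The new function is Lipschitz.

Let $F$ be the distribution function of $u$. Away from the zero set, $u$ is made of finitely many pieces. Each is either a distance cone or a smooth function with gradient bounded away from zero, so each contributes a bounded density. Near the zero set, $s$ is a submersion in local orthonormal frames. Together these facts give
$$F'(r)\le Cr^{K-1}\quad\text{for almost every }r>0,\qquad F(r)\ge cr^K\quad\text{for small }r.$$

Thus $F^{1/K}$ is Lipschitz and vanishes at zero. The map $\Phi=F(u)^{1/K}s/|s|$, extended by zero where $s=0$, is therefore Lipschitz. It commutes with $O(K)$ and is uniform on the unit ball. The field $Z_g(B)=\Phi(\bar g^{-1}B)$ is stationary and locally Lipschitz. Lemma 2.1(b) turns it into a model that satisfies the hypotheses of Proposition 3.4.
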